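\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\lcm}{\operatorname{lcm}}
\title[Combinations of neural network operators]{Optimal Approximation Results on Combinations of Neural Network Operators of Convolution Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We determine how far the convolution type neural network operators $\A_n$, activated by the symmetrized, $q$-deformed and $\beta$-parametrized $B$-generalized logistic function, can be improved by combining them. For fixed $q,\beta,B$, the best linear combination of $\A_1,\dots,\A_n$ has worst-case error of exact order
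\[
n^{-1-\gamma},\qquad \gamma=\frac2\pi\arctan\frac{\pi}{\beta\ln B+|\ln q|},
\]
on bounded functions with Lipschitz constant one. No nonlinear method based on the values $\A_1f(x),\dots,\A_nf(x)$ has a better order. We also find the smaller exponents of the Kantorovich and Quadrature operators, and the exact orders for higher smoothness and for coefficients of limited size. If mixed iterates of unrestricted depth are combined, with unrestricted coefficients, the order becomes $1/\lcm(1,\dots,n)$. For $q=1$ its constant is exactly $1/2$.
\end{abstract}
\maketitle

\section{Introduction and Motivation}
Artificial neural networks build complicated functions from shifted and scaled copies of one activation function, and the logistic function is a classical choice for it. Cybenko \cite{Cy} proved that such networks approximate every continuous function on a cube. Neural network operators, which go back to Cardaliaguet and Euvrard \cite{CE} and Anastassiou \cite{An97}, make the approximation explicit and measure its rate by the modulus of continuity. Their index $n$ is the scale, or inner weight, of the neurons.

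Operators of convolution type with a logistic activation were studied in \cite{An24}. Arif and Yurdakadim \cite{AY} introduced three such operators with parameters $q,\beta,B$; see also \cite{AY2}. For each $0<\alpha<1$, they bounded the error by a modulus of continuity with step of order $n^{-\alpha}$ plus an exponentially small term. They obtained similar bounds for smooth functions and for the mixed iterates $\A_{k_r}\cdots\A_{k_1}$. The parameters do not affect the step in these estimates.

The usual way to improve a sequence of positive operators is to combine its terms, as Butzer \cite{Bu} did for Bernstein polynomials. High-order constructions for sampling and neural network operators are given in \cite{BM}, \cite{CV}, and summability methods are applied in \cite{TD}. Micchelli \cite{Mi} combined iterates, and iterated neural network operators have recently been studied in \cite{AR}, \cite{He}. For convolution operators, Butzer's device gives the bound $C\omega_m(f,1/n)$. It raises the order of the modulus but keeps the step $1/n$, so it gains nothing on the Lipschitz class.

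In this paper, we find the limit of such improvements for the three operators of \cite{AY}, with the parameters fixed. For $n\ge m$, a linear combination of the first $n$ operators has error at most $C\omega_m(f,n^{-1-\gamma})$ (Theorem \ref{direct}). The exponent $\gamma\in(0,1)$ is given in \eqref{gamma} and depends on $q,\beta,B$ and on the type of the operator. No pointwise acceleration method, linear or not, gives a step of smaller order (Theorems \ref{example} and \ref{exact}). Our coefficients may be exponentially large. If their absolute sum is limited to a sufficiently large $H$, the optimal step has order $n^{-1}\min\{n,\ln H\}^{-\gamma}$ (Theorem \ref{stable}). Finally, for combinations of mixed iterates with no bound on depth or coefficients, the optimal step is the reciprocal of the least common multiple of the scales (Theorem \ref{iter}). To our knowledge, neither these rates nor the matching lower bounds have been obtained before.

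Several of our tools are borrowed. Blaschke products are standard in M\"untz approximation, and the contour integral in Theorem \ref{direct} is adapted from Newman \cite{Ne}. Completeness theorems of M\"untz type for translates of one function are due to Zalik \cite{Za} and Fax\'en \cite{Fa}. The factor $(\ln H)^\gamma$ reflects the known loss of accuracy in analytic continuation along a strip \cite{Tr}. The role of common Fourier zeros in Section 4 is familiar from multichannel deconvolution \cite{CW}. The main work here is to turn the analytic obstruction into a bounded smooth function on $\R$, with no loss of order and in spite of possible zeros of the Mellin transform of the kernel.

\section{Preliminaries}
Fix $q,\beta>0$ and $B>1$. As in \cite{AY}, let
\[
\nu_{q,\beta}(x)=\frac1{1+qB^{-\beta x}},\qquad
G_{q,\beta}(x)=\frac{\nu_{q,\beta}(x+1)-\nu_{q,\beta}(x-1)}2,
\]
and $\Psi=(G_{q,\beta}+G_{1/q,\beta})/2$. We put
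\[
\lambda=\beta\ln B,\qquad a=\frac{|\ln q|}{\lambda},\qquad b=\frac\pi\lambda,\qquad \ell(z)=\frac1{1+e^{-\lambda z}}.
\]
Then
\[
4\Psi(z)=\ell(z+1+a)+\ell(z+1-a)-\ell(z-1+a)-\ell(z-1-a),
\]
which gives the following properties.
\begin{itemize}
\item $\Psi$ is the convolution of the logistic density $\ell'$, the uniform density on $[-1,1]$ and the measure $(\delta_a+\delta_{-a})/2$. Thus it is an even probability density, and
\begin{equation}\label{phi}
\phi(\xi):=\int_\R\Psi(h)e^{i\xi h}\,dh=\frac{b\sin\xi\,\cos a\xi}{\sinh b\xi}.
\end{equation}
\item $\Psi$ is meromorphic with period $2ib$. Its poles are simple and lie among the points $\pm1\pm a+(2j+1)ib$, $j\in\Z$. The point $1+a+ib$ is a pole, since the terms which are singular there have the same sign.
\item If $d(z)$ is the distance from $z$ to these points, then
\begin{equation}\label{decay}
|\Psi(z)|\le C\bigl(1+d(z)^{-1}\bigr)e^{-\lambda|\re z|}.
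\end{equation}
\end{itemize}

We write $C_B(\R)$ for the real bounded continuous functions and $C_{UB}(\R)$ for the uniformly continuous ones among them. The positive constants $c,C$, and those implied by $\asymp$, may depend on $q,\beta,B$, on the type of the operator (including its weights) and on the orders $m,N$. They never depend on the function or on the scales.

\section{Main Results}
For $f\in C_B(\R)$ and $n\in\N$, the basic, Kantorovich and Quadrature operators of \cite{AY} are
\begin{align*}
\A_nf(x)&=\int_\R f\Bigl(\frac vn\Bigr)\Psi(nx-v)\,dv,\\
\A_n^*f(x)&=n\int_\R\Bigl(\int_{v/n}^{(v+1)/n}f(h)\,dh\Bigr)\Psi(nx-v)\,dv,\\
\overline{\A_n}f(x)&=\int_\R\sum_{j=1}^rw_jf\Bigl(\frac vn+\frac j{nr}\Bigr)\Psi(nx-v)\,dv,
\end{align*}
where $w_j\ge0$ and $\sum w_j=1$. Let $\T_n$ denote any one of these three sequences. Then
\[
\T_nf(x)=\int_\R f\Bigl(x+\frac hn\Bigr)K(h)\,dh,\qquad K(h)=\int\Psi(h-y)\,d\mu(y),
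\]
where $\mu$ is $\delta_0$, Lebesgue measure on $[0,1]$, or $\sum w_j\delta_{j/r}$, respectively. Let $\tau$ be the largest point of the support of $\mu$, that is, $0$, $1$ or $\max\{j/r:w_j>0\}$. Define
\begin{equation}\label{gamma}
\theta=\arctan\frac{\pi}{(1+\tau)\beta\ln B+|\ln q|},\qquad \gamma=\frac{2\theta}\pi,\qquad p=\frac1\gamma>1.
\end{equation}
Thus $\theta$ is the argument of $z_0:=1+a+\tau+ib$. For a finite set of scales $\Lambda\subset\N$ we put
\[
R(\Lambda)=\Bigl(\sum_{k\in\Lambda}k^p\Bigr)^{1/p},\qquad\text{so that}\qquad R(\{1,\dots,n\})\asymp n^{1+\gamma}.
\]
The sets $\Lambda$ are nonempty unless we say otherwise. We begin with two estimates of the kernel, both governed by the angle $\theta$.

\begin{proposition}\label{kernel}
\begin{itemize}
\item[(i)] $K$ is holomorphic in the sectors $|\arg(\pm z)|<\theta$, and
\[
|K(he^{i\varphi})|\le\frac{Ce^{-c|h|}}{\theta-|\varphi|},\qquad h\in\R,\ |\varphi|<\theta.
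\]
\item[(ii)] The function $M(s)=\int_0^\infty h^sK(h)\,dh$ is holomorphic for $\re s>-1$. For every $m\in\N$ there is $t_0\ge1$ such that
\[
|M(\sigma+it)|\ge c|t|^{-1}e^{-\theta|t|},\qquad -\tfrac12\le\sigma\le m+1,\ |t|\ge t_0.
\]
\end{itemize}
\end{proposition}
\begin{proof}
For $0\le y\le\tau$, the possible poles of $\Psi(\cdot-y)$ satisfy $|\re z|\le1+a+\tau$ and $|\im z|\ge b$. Their distance from the line $e^{i\varphi}\R$ is therefore at least $b\sin(\theta-|\varphi|)$. So (i) follows from \eqref{decay}, as does the holomorphy of $M$.

Since $M(\bar s)=\overline{M(s)}$, we may assume $t>0$. Suppose first that $\mu$ is discrete. Then $K$ is meromorphic, its poles lie in a vertical strip, and it has a simple pole at $z_0$, with residue $\varrho\ne0$. All its other poles in the upper half-plane have larger arguments. Choose $\varphi\in(\theta,\pi/2)$ so that $z_0$ is the only pole with $0\le\arg z\le\varphi$. By \eqref{decay} we can rotate the path of integration to the ray $\arg z=\varphi$, and we get
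\[
M(s)=2\pi i\varrho\,z_0^s+O(e^{-\varphi t}),\qquad |z_0^s|=|z_0|^\sigma e^{-\theta t},
\]
uniformly in $\sigma$. This proves (ii) in this case. In the Kantorovich case,
\[
(s+1)M(s)=-\int_0^\infty h^{s+1}K'(h)\,dh,\qquad K'(h)=\Psi(h)-\Psi(h-1).
\]
The same argument applies to $K'$, which has a simple pole at $z_0=2+a+ib$.
\end{proof}

We use the moduli of smoothness $\omega_m(f,\delta)=\sup_{|h|\le\delta}\|\Delta_h^mf\|_\infty$, where $\Delta_hf=f(\cdot+h)-f$, and we write $\omega=\omega_1$. The next fact is standard.

\begin{proposition}\label{moment}
Let $m\in\N$, $\int(1+|h|)^m|W(h)|\,dh<\infty$, $\int W=1$, and $\int h^lW(h)\,dh=0$ for $1\le l<m$. Then, for $f\in C_B(\R)$ and $\delta>0$,
\[
\Bigl\|f-\int_\R f(\cdot+\delta h)W(h)\,dh\Bigr\|_\infty\le C\omega_m(f,\delta)\int_\R(1+|h|)^m|W(h)|\,dh.
\]
\end{proposition}
\begin{proof}
Steklov means give a bounded $g\in C^m(\R)$ with $\|f-g\|_\infty+\delta^m\|g^{(m)}\|_\infty\le C\omega_m(f,\delta)$; see \cite[Chapter 6]{DL}. Apply Taylor's formula to $g$ and the trivial estimate to $f-g$.
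\end{proof}

Now we give the direct result.

\begin{theorem}\label{direct}
Let $m\in\N$. There are $\eta,C>0$ with the following property. Suppose that $\Lambda\subset\N$ is finite and that one of these conditions holds:
\begin{itemize}
\item[(i)] $\max\Lambda\le\eta R(\Lambda)$,
\item[(ii)] $m=1$,
\item[(iii)] $\Lambda=\{d,2d,\dots,nd\}$ with $d\in\N$ and $n\ge m$.
\end{itemize}
Then there are real numbers $c_k$ such that
\begin{equation}\label{jackson}
\Bigl\|f-\sum_{k\in\Lambda}c_k\T_kf\Bigr\|_\infty\le C\omega_m\Bigl(f,\frac1{R(\Lambda)}\Bigr)\qquad\text{for all }f\in C_B(\R).
\end{equation}
In case (iii) they can be chosen with $\sum|c_k|\le C9^n$.
\end{theorem}
\begin{proof}
Write $R=R(\Lambda)$, $v_k=(k/R)^p$ and $z_k=1/v_k$, so that $\sum_{k\in\Lambda}v_k=1$. For $\re z>0$ and $h\in\R$ let $\Phi_z(h)=z^{-\gamma}K(z^{-\gamma}h)$. This is holomorphic in $z$, and
\[
\T_kf(x)=\int_\R f\Bigl(x+\frac hR\Bigr)\Phi_{z_k}(h)\,dh.
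\]
We have $\theta-\gamma|\arg z|\ge\gamma\re z/|z|$. Hence Proposition \ref{kernel}(i) gives, for $\re z\ge1$,
\begin{equation}\label{Phi}
|\Phi_z(h)|\le C|z|^{1-\gamma}e^{-c|h|/|z|^\gamma},\qquad \int_\R(1+|h|)^m|\Phi_z(h)|\,dh\le C|z|^{m+1}.
\end{equation}

Case (i). We take $\eta\le1/2$, so that $v_k\le1/2$, and let
\[
\cB(z)=\prod_{k\in\Lambda}\frac{1-v_kz}{1+v_kz}.
\]
On the line $\re z=1$,
\begin{equation}\label{Blow}
|\cB(z)|^{-2}=\prod_{k\in\Lambda}\Bigl(1+\frac{4v_k}{|1-v_kz|^2}\Bigr)\le e^{16}.
\end{equation}
Suppose that $F$ is holomorphic and $O(|z|^{m+1})$ for $\re z\ge1$. Closing the contour to the right, we obtain for $0\le j<m$ that
\[
I_j(F):=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\frac{F(z)\,dz}{\cB(z)z^{m+3+j}}=\sum_{k\in\Lambda}c_{jk}F(z_k),\qquad
c_{jk}=-\frac{z_k^{-m-3-j}}{\cB'(z_k)}\in\R.
\]
For fixed $z$, we have $-\log\cB(z)=2z+O(\max v_k^2)$ as $\max v_k\to0$. By \eqref{Blow} and dominated convergence,
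\[
I_j(z^{\gamma l})\longrightarrow\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\frac{e^{2z}\,dz}{z^{m+3+j-\gamma l}}=\frac{2^{m+2+j-\gamma l}}{\Gamma(m+3+j-\gamma l)},\qquad 0\le j,l<m,
\]
as $\eta\to0$, uniformly over the sets $\Lambda$ satisfying (i). The limit matrix is invertible. Indeed, after its rows and columns are multiplied by nonzero numbers, its entries are the values at the distinct points $x=\gamma l$ of the polynomials $\Gamma(2m+2-x)/\Gamma(m+3+j-x)$, which have exact degrees $m-1-j$.

Fix $\eta$ small enough. There are then real $d_j$, with $|d_j|\le C$, such that $I=\sum d_jI_j$ satisfies $I(1)=1$ and $I(z^{\gamma l})=0$ for $1\le l<m$. Since $z_k^\gamma=R/k$, the numbers $c_k=\sum_jd_jc_{jk}$ satisfy
\begin{equation}\label{vand}
\sum_{k\in\Lambda}c_k=1,\qquad\sum_{k\in\Lambda}c_kk^{-l}=0\quad(1\le l<m).
\end{equation}
So $W=\sum c_k\Phi_{z_k}$ has the moments required in Proposition \ref{moment}. Moreover, $W(h)$ is the value of $I$ on the function $z\mapsto\Phi_z(h)$. Hence, by \eqref{Phi} and \eqref{Blow},
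\[
\int_\R(1+|h|)^m|W(h)|\,dh\le C\int_{\re z=1}\frac{|dz|}{|z|^2}\le C.
\]
Proposition \ref{moment} now gives \eqref{jackson}.

Case (ii). By (i), we may assume that $k=\max\Lambda>\eta R$. Proposition \ref{moment} with $W=K$ gives $\|f-\T_kf\|_\infty\le C\omega(f,1/k)\le C\omega(f,1/R)$.

Case (iii). The numbers $z_k$ do not depend on $d$, and (i) holds for all but finitely many $n$. For each exceptional $n\ge m$, fix a solution of the Vandermonde system \eqref{vand}, independent of $d$, and apply Proposition \ref{moment} as before. For the other $n$, the formula for $c_{jk}$ gives, for $1\le i\le n$,
\[
|c_{id}|\le C\prod_{\substack{1\le j\le n\\ j\ne i}}\frac{i^p+j^p}{|i^p-j^p|}\le C\prod_{\substack{1\le j\le n\\ j\ne i}}\frac{i+j}{|i-j|}=\frac C2\,\frac{(n+i)!}{i!\,i!\,(n-i)!}\le C3^{n+i}.
\]
Here $c_{id}$ is the coefficient at the scale $k=id$, and we used $p>1$. Summing over $i$ finishes the proof.
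\end{proof}

Our lower bounds in this section come from the following example. It is a smooth function, varying at the scale $1/R(\Lambda)$, whose value at the origin is missed by all the operators $\T_k$, $k\in\Lambda$.

\begin{theorem}\label{example}
Let $m\in\N$, let $\Lambda\subset\N$ be finite and possibly empty, and let $\rho>0$ satisfy $\rho\ge R(\Lambda)$. There is a real function $F\in C^m(\R)$ such that
\begin{itemize}
\item[(i)] $F(0)=1$ and $\|F^{(j)}\|_\infty\le C\rho^j$ for $0\le j\le m$,
\item[(ii)] $\T_kF(0)=0$ for every $k\in\Lambda$,
\item[(iii)] $|\T_kF(0)|\le C\exp(-(\rho/k)^p)$ for every $k\in\N$.
\end{itemize}
The constant $C$ is independent of $\Lambda$ and $\rho$.
\end{theorem}
\begin{proof}
We prescribe $\T_kF(0)$ as an analytic function of $\ln k$, and then recover $F$ by Mellin inversion.

Step 1: A factor with the required zeros. Let $0<\varepsilon<1$, to be fixed in Step 3. Put $v_k=\varepsilon(k/\rho)^p$ for $k\in\N$, so that $\sum_{k\in\Lambda}v_k\le\varepsilon$. This time let
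\[
\cB(z)=e^{-\varepsilon z}\prod_{k\in\Lambda}\frac{1-v_kz}{1+v_kz}.
\]
For $\re z\ge0$ and $j\ge0$, the $j$th derivative of the factor with index $k$ is at most $j!(2v_k)^j$ in modulus. By Leibniz's rule, $|\cB^{(j)}(z)|\le j!(3\varepsilon)^j$. In particular, $|\cB(z)|\le1$ and $|1-\cB(z)|\le3\varepsilon|z|$. Since $p\theta=\pi/2$, the map $u\mapsto e^{pu}$ sends the strip $\Sigma=\{|\im u|\le\theta\}$ into $\re z\ge0$. Therefore
\[
E(u)=\bigl(1-\cB(e^{pu})\bigr)^{m+2}
\]
is holomorphic near $\Sigma$, and on $\Sigma$ we have, for $j\ge0$,
\begin{equation}\label{E}
|E^{(j)}(u)|\le C_j\varepsilon\,e^{p(m+2)\re u}(1+e^{p\re u})^j,\qquad |1-E(u)|\le C|\cB(e^{pu})|.
\end{equation}

Step 2: A family of cut-off functions. By Proposition \ref{kernel}(ii), $M$ has finitely many zeros in the strip $D=\{-\frac12\le\re s\le m+1\}$. Also $M(0)>0$. Let $Z$ be the polynomial with exactly these zeros, counted with multiplicity, and with $Z(0)=1$. Let $\mathcal Q$ be the space of complex polynomials of degree less than $\deg Z$, with any fixed norm. If $Z=1$, then $\mathcal Q=\{0\}$. For $Q\in\mathcal Q$ define the entire function
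\begin{align}
J_Q(u)&=\frac1{2\pi i}\int_{\re s=-1/2}e^{s^2}\Bigl(Q(s)-\frac{Z(s)}s\Bigr)e^{su}\,ds\notag\\
&=1+\frac1{2\pi i}\int_{\re s=m+1}e^{s^2}\Bigl(Q(s)-\frac{Z(s)}s\Bigr)e^{su}\,ds.\label{J}
\end{align}
The first line of integration can be moved arbitrarily far to the left. So, for every $\sigma>0$ and $j\ge0$,
\begin{equation}\label{Jb}
|J_Q^{(j)}(u)|\le C_{j,\sigma}(1+\|Q\|)\min\{1,e^{-\sigma\re u}\},\qquad u\in\Sigma.
\end{equation}
Together with \eqref{E}, this gives
\[
|(EJ_Q)^{(j)}(u)|\le C_j\varepsilon(1+\|Q\|)\min\{e^{p(m+2)\re u},e^{-2\re u}\},\qquad u\in\Sigma.
\]
Consequently
\[
X_Q(s)=\int_\R E(u)J_Q(u)e^{-su}\,du
\]
is holomorphic for $-2<\re s<p(m+2)$. Write $t=\im s$, integrate by parts $j$ times, and move the path to $\im u=-\theta\operatorname{sgn}t$. Since $p>1$, we find
\begin{equation}\label{X}
|s^jX_Q(s)|\le C_j\varepsilon(1+\|Q\|)e^{-\theta|t|},\qquad -1\le\re s\le m+2,\ j\ge0.
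\end{equation}

Step 3: Cancelling the zeros of $M$. Let $\Pi(Q)\in\mathcal Q$ be the Hermite interpolant of $e^{-s^2}X_Q(s)$ at the zeros of $Z$. The map $\Pi$ is affine. By \eqref{X} and Cauchy's estimates,
\[
\|\Pi(Q)\|\le C_*\varepsilon(1+\|Q\|),
\]
where $C_*$ is independent of $\varepsilon,\Lambda,\rho$. Fix $\varepsilon$ with $C_*\varepsilon\le1/2$. The linear part of $\Pi$ then has norm at most $1/2$, so $\Pi$ has a fixed point $Q$, and $\|Q\|\le1$. For this $Q$, the function
\[
Y(s)=e^{s^2}\Bigl(Q(s)-\frac{Z(s)}s\Bigr)-X_Q(s)
\]
vanishes at each zero of $Z$ to at least the same order. Thus $sY(s)/M(s)$ is holomorphic near $D$. We claim that
\begin{equation}\label{Y}
\Bigl|\frac{sY(s)}{M(s)}\Bigr|\le C(1+|t|)^{-m-1},\qquad s\in D.
\end{equation}
For $|t|\ge t_0$, this follows from Proposition \ref{kernel}(ii) and \eqref{X} with $j=m+3$. For $|t|\le t_0$, use \eqref{X} with $j=0$ and the maximum principle on a fixed, slightly larger closed rectangle containing no further zeros of $M$.

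Step 4: Inversion. Let $g(x)=0$ for $x\le0$, and for $x>0$ let
\[
g(x)=\frac1{2\pi i}\int_{\re s=m+1}\frac{Y(s)}{M(s)}x^s\,ds=-\frac1{M(0)}+\frac1{2\pi i}\int_{\re s=-1/2}\frac{Y(s)}{M(s)}x^s\,ds.
\]
By \eqref{Y}, both integrals may be differentiated $m$ times. For $0\le j\le m$, the first gives $|g^{(j)}(x)|\le Cx^{m+1-j}$, and the second gives $|g^{(j)}(x)|\le C$ when $x\ge1$. Hence $g\in C^m(\R)$ and $\|g^{(j)}\|_\infty\le C$. By Fubini's theorem, \eqref{J} and Fourier inversion for $X_Q$, we have for real $u$
\[
1+\int_\R g(he^u)K(h)\,dh=1+\frac1{2\pi i}\int_{\re s=m+1}Y(s)e^{su}\,ds=(1-E(u))J_Q(u).
\]
Now set $F(x)=1+\re g(\varepsilon^{-\gamma}\rho x)$. Then (i) holds. Take $e^u=\varepsilon^{-\gamma}\rho/k$ in the last identity, so that $e^{pu}=1/v_k$. By \eqref{E} and \eqref{Jb},
\[
|\T_kF(0)|\le C|\cB(1/v_k)|.
\]
The right side vanishes for $k\in\Lambda$, and it is always at most $Ce^{-\varepsilon/v_k}$. This proves (ii) and (iii).
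\end{proof}

Let $\Omega\not\equiv0$ be a modulus of continuity, that is, a continuous, nondecreasing, subadditive function on $[0,\infty)$ with $\Omega(0)=0$. For an integer $N\ge0$ put $\Omega_N(t)=t^N\Omega(t)$. Let $\cW$ be the class of real $f\in C^N(\R)$ such that $f,\dots,f^{(N)}$ are bounded and $\omega(f^{(N)},t)\le\Omega(t)$ for all $t>0$. The least error of a pointwise acceleration method on this class is
\[
\mathcal E(\Lambda)=\inf_\Theta\ \sup_{f\in\cW}\ \sup_{x\in\R}\bigl|f(x)-\Theta\bigl(x,(\T_kf(x))_{k\in\Lambda}\bigr)\bigr|,
\]
where $\Theta$ runs over all functions from $\R\times\R^\Lambda$ to $\R$.

\begin{theorem}\label{exact}
The following statements hold.
\begin{itemize}
\item[(i)] $\mathcal E(\{1,\dots,n\})\asymp\Omega_N(n^{-1-\gamma})$ for $n\ge N+1$.
\item[(ii)] If $N=0$, then $\mathcal E(\Lambda)\asymp\Omega(1/R(\Lambda))$ for all finite $\Lambda\subset\N$.
\item[(iii)] There is a single $f\in\cW$ such that, for all finite $\Lambda\subset\N$ and all real $c_k$,
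\[
\Bigl\|f-\sum_{k\in\Lambda}c_k\T_kf\Bigr\|_\infty\ge c\,\Omega_N\Bigl(\frac1{R(\Lambda)}\Bigr).
\]
\end{itemize}
The orders in (i) and (ii) are attained by linear combinations.
\end{theorem}
\begin{proof}
We use the inequality $\Omega(yt)\le(1+y)\Omega(t)$ freely. Since $\omega_{N+1}(f,t)\le\Omega_N(t)$ on $\cW$, the upper bounds follow from Theorem \ref{direct} with $m=N+1$.

Suppose that $\|F^{(j)}\|_\infty\le C\rho^j$ for $0\le j\le N+1$. Then $\omega(F^{(N)},t)\le C\rho^N\min\{2,\rho t\}$, while $\Omega(1/\rho)\min\{2,\rho t\}\le3\Omega(t)$. Hence
\begin{equation}\label{member}
\pm c\,\Omega_N(1/\rho)F\in\cW
\end{equation}
for a small $c>0$. Take $F$ from Theorem \ref{example}, with $m=N+1$ and $\rho=R(\Lambda)$. The two functions in \eqref{member} give the same data at $x=0$, so $\mathcal E(\Lambda)\ge c\,\Omega_N(1/R(\Lambda))$. This proves (i) and (ii).

For (iii), let $\Lambda_1,\Lambda_2,\dots$ list each nonempty finite subset of $\N$ infinitely often. Let $\rho_i=R(\Lambda_i)\ge1$, and let $F_i$ be the corresponding functions. Take a smooth $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$, and put
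\[
f_i(x)=c\,\Omega_N(1/\rho_i)F_i(x)\chi(x/i),\qquad f(x)=\sum_{i=1}^\infty f_i(x-2i^2).
\]
By Leibniz's rule and \eqref{member}, all $2f_i$ belong to $\cW$ if $c$ is small. Their derivatives of orders $0,\dots,N$ are bounded uniformly in $i$. The summands have disjoint supports, so at most two of them contribute to any increment of $f^{(N)}$. Thus $f\in\cW$.

Let $i\to\infty$ through the indices with $\Lambda_i=\Lambda$. The functions $f(2i^2+\cdot)$ and $c\,\Omega_N(1/\rho_i)F_i$ are uniformly bounded and agree on $[-i/2,i/2]$. Hence $\T_kf(2i^2)\to0$ for $k\in\Lambda$, whereas $f(2i^2)=c\,\Omega_N(1/R(\Lambda))$. This proves (iii).
\end{proof}

\begin{remark}
For $\Lambda=\{n\}$, we recover the elementary fact that the step $n^{-\alpha}$ in \cite{AY} can be replaced by $1/n$ and by nothing of smaller order. The parameters enter the order only when many scales are combined. By \eqref{gamma}, every deformation $q\ne1$ lowers the optimal exponent, and so does passing to the Kantorovich or Quadrature operators. For $q=\beta=1$ and $B=e$, the optimal orders on the Lipschitz class are $n^{-1.803\dots}$ for the basic operators and $n^{-1.639\dots}$ for the Kantorovich operators.
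\end{remark}

Large coefficients amplify errors in the values $\T_kf(x)$. Our next result shows how much of the gain remains when their size is limited.

\begin{theorem}\label{stable}
There is a constant $H_0$ such that, for $H\ge H_0$ and $n\ge N+1$,
\[
\inf_{\sum|c_k|\le H}\ \sup_{f\in\cW}\Bigl\|f-\sum_{k=1}^nc_k\T_kf\Bigr\|_\infty\asymp\Omega_N\Bigl(\frac1{n\min\{n,\ln H\}^\gamma}\Bigr),
\]
with constants independent of $n$ and $H$.
\end{theorem}
\begin{proof}
Let $n'=\min\{n,\lfloor\frac13\ln H\rfloor\}$ and $d=\lfloor n/n'\rfloor$. If $H_0$ is large, then $n'\ge N+1$ and $C9^{n'}\le H$, where $C$ is the constant of Theorem \ref{direct} for $m=N+1$. The set $\Lambda=\{d,2d,\dots,n'd\}$ lies in $\{1,\dots,n\}$ and has $R(\Lambda)\asymp n(n')^\gamma$. So Theorem \ref{direct}(iii) gives the upper bound.

For the lower bound, apply Theorem \ref{example} with $m=N+1$, $\Lambda=\emptyset$ and $\rho=n(2\ln H)^\gamma$. Then $|\T_kF(0)|\le CH^{-2}$ for $k\le n$. If $H_0$ is large, it follows that
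\[
\Bigl|F(0)-\sum_{k=1}^nc_k\T_kF(0)\Bigr|\ge1-\frac CH\ge\frac12.
\]
By \eqref{member}, the worst error is at least $c\,\Omega_N(1/\rho)$. By Theorem \ref{exact}(i), it is also at least $c\,\Omega_N(n^{-1-\gamma})$. The larger of these two bounds is the required one.
\end{proof}

\section{Combinations of Iterated Neural Network Operators of Convolution Type}
In this section, we allow the mixed iterates of \cite{An24}, \cite{AY} to enter the combinations. For a finite $\Lambda\subset\N$, let $\mathcal P_\Lambda$ be the real linear span of all compositions of one or more of the operators $\A_k,\A_k^*,\overline{\A_k}$ with $k\in\Lambda$. Repetitions are allowed.

Let $\cF$ be the Banach algebra of functions $u(\xi)=\int e^{i\xi h}\,d\kappa(h)$, where $\kappa$ is a finite complex measure and $\|u\|_\cF$ is its total variation. This norm is invariant under translations and dilations of $\xi$. We write $u[f](x)=\int f(x+h)\,d\kappa(h)$. Then $\|u[f]\|_\infty\le\|u\|_\cF\|f\|_\infty$ and $\A_kf=\phi(\cdot/k)[f]$. The Cauchy--Schwarz inequality and Plancherel's theorem give
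\begin{equation}\label{sob}
\|u\|_\cF\le C(\|u\|_2+\|u'\|_2)
\end{equation}
for locally absolutely continuous $u$. The same holds for $2\pi$-periodic $u$, with the norms on the right taken over a period. Finally, put $s_\varepsilon(\xi)=1-|\sin\xi|^\varepsilon$.

\begin{proposition}\label{power}
We have $\|s_\varepsilon\|_\cF\le1$ for $0<\varepsilon\le2$. For $0<\varepsilon\le1$, we have $\||\phi|^\varepsilon\|_\cF\le C$ uniformly in $\varepsilon$, and $|\phi|^\varepsilon$ is a limit in $\cF$ of real polynomials in $\phi$ without constant term.
\end{proposition}
\begin{proof}
For $0<\varepsilon\le2$ and $0\le y\le1$, the binomial series gives
\begin{equation}\label{binom}
1-(1-y)^{\varepsilon/2}=\sum_{j\ge1}\alpha_jy^j,\qquad\alpha_j\ge0,\quad\sum_{j\ge1}\alpha_j=1,\quad\alpha_j=O(j^{-1-\varepsilon/2}).
\end{equation}
Taking $y=\cos^2\xi$ proves the first assertion.

Let $\chi\in C_c^\infty(\R)$ be equal to $1$ near $0$, with $\phi>0$ on its support. By \eqref{sob}, $\chi|\phi|^\varepsilon$ is bounded in $\cF$. By \eqref{phi},
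\[
(1-\chi)|\phi|^\varepsilon=(2b)^\varepsilon\,|\sin\xi|^\varepsilon\,|\cos a\xi|^\varepsilon\,e^{-\varepsilon b|\xi|}\,\frac{1-\chi(\xi)}{(1-e^{-2b|\xi|})^\varepsilon}.
\]
The trigonometric factors have norms at most $2$. The exponential is the transform of a Poisson kernel and has norm $1$. The last factor is bounded in $\cF$, by \eqref{sob} applied to its difference from $1$. This proves the second assertion.

Taking $y=1-\phi^2$ in \eqref{binom}, we get $|\phi|^\varepsilon=\sum\alpha_ju_j$, where $u_j=1-(1-\phi^2)^j$. So it suffices to prove that $\|u_j\|_\cF\le C\ln^3j$ for $j\ge2$. Since $|\phi|+|\phi'|\le Ce^{-b|\xi|}$ and $jy(1-y)^{j-1}\le1$ on $[0,1]$,
\[
|u_j|\le\min\{1,Cje^{-2b|\xi|}\},\qquad |u_j'|\le\min\{2|\phi'/\phi|,Cje^{-2b|\xi|}\}.
\]
Also $|\phi'/\phi|\le|\cot\xi|+a|\tan a\xi|+b|\coth b\xi|$, so the integral of $|u_j'|$ over any unit interval is at most $C\ln j$. Splitting the line at $|\xi|=b^{-1}\ln j$, we obtain
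\[
\|u_j\|_1\le C\ln j,\qquad\|u_j'\|_1\le C\ln^2j,\qquad\|u_j'\|_2\le Cj.
\]
Now integrate the modulus of the inverse transform of $u_j$ over $|h|\le1$, over $1<|h|\le j^2$ and over $|h|>j^2$. This gives
\[
\|u_j\|_\cF\le C\bigl(\|u_j\|_1+\|u_j'\|_1\ln j+j^{-1}\|u_j'\|_2\bigr)\le C\ln^3j.\qedhere
\]
\end{proof}

\begin{theorem}\label{iter}
Let $\Lambda\subset\N$ be finite and let $L=\lcm\Lambda$. There is a sequence $P_j\in\mathcal P_\Lambda$, formed from the operators $\A_k$ alone, such that for every $f\in C_{UB}(\R)$:
\begin{itemize}
\item[(i)] $\limsup_{j\to\infty}\|f-P_jf\|_\infty\le C\omega_m(f,1/L)$ for each $m\in\N$,
\item[(ii)] if $q=1$, then $\limsup_{j\to\infty}\|f-P_jf\|_\infty\le L\int_0^{1/L}\omega(f,t)\,dt$.
\end{itemize}
Furthermore,
\begin{equation}\label{lcm}
\sup_{f\in\cW}\ \inf_{P\in\mathcal P_\Lambda}\|f-Pf\|_\infty\asymp\Omega_N(1/L).
\end{equation}
If $q=1$ and $N=0$, the left side of \eqref{lcm} equals $L\int_0^{1/L}\Omega(t)\,dt$.
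\end{theorem}
\begin{proof}
For $0<\varepsilon\le1$ let
\[
U_\varepsilon(\xi)=\prod_{k\in\Lambda}\bigl(1-|\phi(\xi/k)|^\varepsilon\bigr).
\]
By Proposition \ref{power}, this family is bounded in $\cF$, with a bound depending on $\Lambda$. By the same proposition, there are polynomials $P_j$ in the $\A_k$, without constant term, such that $\|f-P_jf-U_{1/j}[f]\|_\infty\le\|f\|_\infty/j$ for all $f$. So we have to estimate $U_\varepsilon[f]$ as $\varepsilon\to0$.

Step 1: The common zeros. Let $\mathcal Z$ be the set of common real zeros of the functions $\psi_k(\xi)=\sin(\xi/k)\cos(a\xi/k)$, $k\in\Lambda$. We claim that there are $C_0,c_0>0$, depending only on $a$, with two properties:
\begin{itemize}
\item $\mathcal Z$ is a disjoint union of at most $C_0$ progressions $\xi_i+\pi d_i\Z$, $d_i>0$, on each of which $\psi_k$ vanishes to a constant order $r_{ik}\in\{1,2\}$;
\item $\mathcal Z\cap(-c_0L,c_0L)=\{0\}$.
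\end{itemize}
If $a=0$, then $\mathcal Z=\pi L\Z$, all zeros are simple, and $C_0=1$. If $a=a_1/a_2$ with $a_1,a_2\in\N$, the zeros of $\psi_k$ lie in $\frac{\pi k}{2a_1}\Z$, so $\mathcal Z\subset\frac{\pi L}{2a_1}\Z$. All $|\psi_k|$ have period $\pi La_2$, so we may take $C_0=2a_1a_2$. If $a$ is irrational, no sine factor shares a zero with any cosine factor, and all zeros are simple. Then $\mathcal Z$ consists of $\pi L\Z$ and the set of common zeros of the cosines, which is either empty or $\frac{\pi L}{2a}(2\Z+1)$. The claim follows.

By Proposition \ref{power}, the function
\[
V_\varepsilon(\xi)=\sum_i\prod_{k\in\Lambda}s_{r_{ik}\varepsilon}\Bigl(\frac{\xi-\xi_i}{d_i}\Bigr)
\]
satisfies $\|V_\varepsilon\|_\cF\le C_0$.

Step 2: Localization. For two bounded families in $\cF$, write $u_\varepsilon\sim\tilde u_\varepsilon$ at $\xi_*$ if $\|\chi(u_\varepsilon-\tilde u_\varepsilon)\|_\cF\to0$ for every $\chi\in C_c^\infty(\R)$ supported in some fixed neighbourhood of $\xi_*$. This relation respects sums and products. If it holds at every point, then
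\begin{equation}\label{strong}
\|(u_\varepsilon-\tilde u_\varepsilon)[f]\|_\infty\to0\qquad\text{for all }f\in C_{UB}(\R).
\end{equation}
Indeed, a partition of unity gives this for $\chi[f]$ with any $\chi\in C_c^\infty(\R)$, and $f$ is a uniform limit of such functions.

If $\psi$ is smooth and positive near $\xi_*$ and $\chi$ is supported there, then $\|\chi(\psi^\varepsilon-1)\|_\cF\to0$ by \eqref{sob}. It follows that $U_\varepsilon\sim0\sim V_\varepsilon$ at every point outside $\mathcal Z$. It also follows that $U_\varepsilon\sim0$ at the origin, because $\phi(0)=1$. Near a nonzero point of $\xi_i+\pi d_i\Z$, the function $|\phi(\xi/k)|$ equals $|\sin((\xi-\xi_i)/d_i)|^{r_{ik}}$ times a smooth positive function. There $U_\varepsilon$ is equivalent to the $i$th summand of $V_\varepsilon$, and the other summands are equivalent to $0$.

Fix a real even $\chi_0\in C_c^\infty(-c_0,c_0)$ equal to $1$ near $0$. We have shown that
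\begin{equation}\label{equiv}
U_\varepsilon\sim V_\varepsilon\cdot\bigl(1-\chi_0(\cdot/L)\bigr)\qquad\text{at every point.}
\end{equation}
The inverse transform of $\chi_0$ is a Schwartz function with integral $1$ and all higher moments zero. So \eqref{strong} and Proposition \ref{moment} give
\[
\limsup_{\varepsilon\to0}\|U_\varepsilon[f]\|_\infty\le C_0\|f-\chi_0(\cdot/L)[f]\|_\infty\le C\omega_m(f,1/L),
\]
which proves (i).

Step 3: The case $q=1$. Here $V_\varepsilon=s_\varepsilon(\cdot/L)^{\#\Lambda}$ has norm at most $1$. Let $S(\xi)=\sin(\xi/L)/(\xi/L)$. The smooth function $S-\chi_0(\cdot/L)$ vanishes on $\pi L\Z$, so it is a smooth multiple of $\sin(\xi/L)$. The periodic function $s_\varepsilon(\xi)\sin\xi$ and its derivative $(1-(1+\varepsilon)|\sin\xi|^\varepsilon)\cos\xi$ tend to zero in $L^2(0,2\pi)$. Hence $s_\varepsilon(\xi)\sin\xi$ tends to zero in $\cF$, and \eqref{equiv} remains true with $S$ in place of $\chi_0(\cdot/L)$. Therefore
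\[
\limsup_{\varepsilon\to0}\|U_\varepsilon[f]\|_\infty\le\Bigl\|f-\frac L2\int_{-1/L}^{1/L}f(\cdot+t)\,dt\Bigr\|_\infty\le L\int_0^{1/L}\omega(f,t)\,dt,
\]
which proves (ii). The upper bounds in the last two assertions of the theorem follow, since $\cW\subset C_{UB}(\R)$.

Step 4: Lower bounds. Each of $\A_k,\A_k^*,\overline{\A_k}$ has the average over an interval of length $2/k$ as a convolution factor. For $k\in\Lambda$, this length is a multiple of $2/L$. So every $P\in\mathcal P_\Lambda$ annihilates all continuous $2/L$-periodic functions of mean zero. One such function is $c\,\Omega_N(1/L)\cos\pi Lx$. It belongs to $\cW$ by \eqref{member}, and this proves \eqref{lcm}. Another is
\[
f(x)=L\int_0^{1/L}\Omega(t)\,dt-\Omega\Bigl(\operatorname{dist}\Bigl(x,\frac2L\Z\Bigr)\Bigr).
\]
It satisfies $\omega(f,t)\le\Omega(t)$, and its value at $0$ gives the exact constant.
\end{proof}

\begin{remark}
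Let $q=1$, $N=0$ and $\Omega(t)=t$. For $\Lambda=\{1,\dots,n\}$, the left side of \eqref{lcm} is
\[
\frac1{2\lcm(1,\dots,n)}=e^{-(1+o(1))n},
\]
by the prime number theorem. The iterates of $\A_n$ alone give exactly $1/(2n)$. Those of $\A_{n-1}$ and $\A_n$ together give $1/(2n(n-1))$. Since $\gamma<1$, this is already of smaller order than the error of every combination of $\A_1,\dots,\A_n$ without iteration. Theorem \ref{iter} gives no bound for the depth or for the coefficients, and we do not determine the optimal order at a fixed depth greater than one.
\end{remark}

\end{document}
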